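# Convergence Conditions for the Steepest-Descent Alternating Direction Algorithm with Random Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the dual alternating direction algorithm that Yang and Zhang proposed for $\ell_1$-problems whose sensing matrices do not have orthonormal rows. It replaces a linear solve by one steepest descent step with exact line search. Its authors observed convergence on random matrices and left the proof open. We prove that the unmodified algorithm converges, with high probability, for real $m\times n$ random matrices in three regimes. Write $\delta=m/n$ and let $\gamma\in(0,2)$ be the multiplier steplength.

First, for Gaussian basis pursuit with small $\delta$, it converges from every starting point and for every penalty parameter once $m$ exceeds the Donoho–Tanner threshold by a factor $1+C_\gamma\sqrt{\delta\log(e/\delta)}$. As $\delta\to0$, it therefore attains the phase transition of basis pursuit itself. Second, for every $\delta<1$, it converges globally at any fixed factor above the threshold, provided that $\gamma$ is below a dimension-free bound. Third, for every $\delta\le1$ and $\gamma\in(0,2)$, it converges linearly from the origin for subgaussian matrices, provided that the sparsity is at most $cm/\log(en/m)$ and the penalty is not too small. For small $\delta$ we also treat suitably regularized noisy problems and other Lipschitz convex regularizers. A cycling example shows that the matrix condition behind the first result is sharp up to a constant factor.

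## 1. Introduction

Compressive sensing (CS) recovers a sparse vector $\bar x\in\mathbb R^n$ from $m\le n$ measurements $b=A\bar x$, possibly perturbed by noise. The usual decoders are

$$\min_x\{f(x):Ax=b\}\qquad\text{and}\qquad\min_x\ f(x)+\frac1{2\mu}\|Ax-b\|^2,\tag{1.1}$$

with $f=\|\cdot\|_1$. We regard the first one, basis pursuit (BP), as the case $\mu=0$ of the second.

Yang and Zhang [19] applied the alternating direction method (ADM) to the duals of these problems. When $AA^\top=I$, both subproblems have closed-form solutions and classical theory gives convergence. Matrices with independent entries, which are the basic model of CS theory, do not satisfy this identity. They are the subject of this paper.

### 1.1. The steepest-descent ADM

For $AA^\top\ne I$, the scheme proposed in [19, Section 2.3] is

$$\begin{cases}
z^{k+1}=\operatorname{prox}_{f^*/\beta}(A^\top y^k+x^k/\beta),\\
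g^k=\mu y^k+Ax^k-b+\beta A(A^\top y^k-z^{k+1}),\\
y^{k+1}=y^k-\dfrac{\|g^k\|^2}{\mu\|g^k\|^2+\beta\|A^\top g^k\|^2}\,g^k,\\
x^{k+1}=x^k-\gamma\beta(z^{k+1}-A^\top y^{k+1}).
\end{cases}\tag{1.2}$$

Here $\beta>0$, and $y^{k+1}=y^k$ if $g^k=0$. For the $\ell_1$-norm, the first line is the projection onto $[-1,1]^n$. We call (1.2) SD-ADM. It needs neither a linear solve nor an estimate of $\|A\|$.

Yang and Zhang reported good behavior on random matrices and posed convergence as an open issue. The difficulty is that the steplength is a nonlinear function of the iterate and has no safeguard. The metric in which ADM would normally be analyzed therefore changes at every iteration.

### 1.2. Some existing results

Inexact ADMs converge when the subproblem errors are summable [8] or pass a relative error test [9]. SD-ADM enforces neither condition. Linearized and preconditioned methods [3, 4] use a fixed linear inner step that majorizes the quadratic term. The adaptive methods in [12, 15] use Rayleigh quotients like the one in (1.2), but they change the iteration and restrict the growth of the steplengths. Liu, Xu and Yin [14] allow a fixed number of inner steps, assuming a strongly convex objective and sufficiently many steps.

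For exact ADM, Demanet and Zhang [6] found the eventual linear rate on BP. Tao [17] recently proved convergence for all $\gamma\in(0,2)$ when the first block is quadratic. To our knowledge, no earlier convergence theorem covers (1.2) on random $\ell_1$-problems.

We borrow three ideas. Confining the errors to a cone on which a random matrix behaves well is familiar from gradient methods [1]. Using a descent argument for small multiplier steps is due to Hong and Luo [11]. Our estimate of one cross term is a positivity argument of the kind used in [17].

### 1.3. Contributions

Our main contribution is a convergence theory for (1.2) on random matrices. For $s$-sparse signals, let

$$m_0=\inf_{\lambda\ge0}\ \big\{s(1+\lambda^2)+(n-s)\,\mathbb E(|Z_1|-\lambda)_+^2\big\},\qquad Z_1\sim N(0,1).$$

This is the Donoho–Tanner threshold. When $s,m,n$ grow proportionally, Gaussian BP succeeds with high probability above it and fails below it [2, 7].

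With $\delta=m/n$, we prove convergence for BP with high probability in the following regimes.

| Matrix | Measurements | $\gamma$ | Penalty and start | Theorem |
|---|---|---|---|---|
| Gaussian, $\delta$ small | $m\ge(1+C\sqrt{\delta\log(e/\delta)})\,m_0$ | any fixed value in $(0,2)$ | arbitrary | 3.2(a) |
| Gaussian, $\delta<1$ | $m\ge(1+\eta)m_0$, any fixed $\eta>0$ | $\gamma\le\gamma_0(\delta,\eta)$ | arbitrary | 3.2(b) |
| Subgaussian, $\delta\le1$ | $m\ge Cs\log(en/m)$ | any fixed value in $(0,2)$ | $\beta\ge C\lVert\bar x\rVert/\sqrt m$, zero start | 3.3(a) |

For small $\delta$, Theorem 3.3(b) covers noisy data when $\mu$ is at least of the order of its usual statistical tuning. Theorem 3.4 covers other regularizers, including the nuclear norm.

The main tool is a restricted condition of fourth order in $A$, which we prove for subgaussian matrices. Proposition 4.1 shows that it cannot be relaxed by more than a constant factor, even when $AA^\top$ is arbitrarily close to $I$.

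### 1.4. Notation

All data are real, and $\|\cdot\|$ is the Euclidean or spectral norm. The function $f:\mathbb R^n\to\mathbb R$ is convex and $\Lambda$-Lipschitz, so $\Lambda=\sqrt n$ for the $\ell_1$-norm. A *solution pair* $(\tilde x,\tilde y)$ satisfies

$$A^\top\tilde y\in\partial f(\tilde x),\qquad A\tilde x+\mu\tilde y=b.$$

We say that SD-ADM *converges* if $(x^k,y^k)$ tends to a solution pair. It *converges globally* if it does so for every $\beta>0$ and every $(x^0,y^0)$. Linear convergence means R-linear convergence. The letters $c,C$ denote positive constants that may change from line to line.

Replacing $(A,b,\mu,y)$ by $(\lambda A,\lambda b,\lambda^2\mu,y/\lambda)$ leaves $x^k$ unchanged, so we may normalize $A$ freely.

### 1.5. Organization

Section 2 gives three deterministic convergence criteria, and Section 3 applies them to random matrices. Section 4 contains the cycling example, and Section 5 states what remains open. The longer proofs are in the appendices.

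## 2. Deterministic convergence criteria

### 2.1. The error recursion

Fix a solution pair $(\tilde x,\tilde y)$ and define

$$D(u)=f(\tilde x+u)-f(\tilde x)-\langle A^\top\tilde y,u\rangle\ge0,\qquad E=AA^\top-I,\qquad\varepsilon=\|E\|,\qquad\nu=\mu/\beta.$$

We use the error variables

$$e^k=x^k-\tilde x,\qquad w^k=\beta(y^k-\tilde y),\qquad\zeta^k=\beta(z^{k+1}-A^\top\tilde y),\qquad u^k=e^k+A^\top w^k-\zeta^k,$$

and the increments

$$\Delta^k=w^{k+1}-w^k,\qquad r^k=A^\top w^{k+1}-\zeta^k,\qquad q^k=u^k-e^k=r^k-A^\top\Delta^k.$$

The initial error is $R=\|e^0\|+(1+\nu)\|w^0\|$.

By Moreau's identity, $u^k=\operatorname{prox}_{\beta D}(e^k+A^\top w^k)$ and $\zeta^k\in\beta\,\partial D(u^k)$. Hence

$$\|\zeta^k\|\le2\beta\Lambda,\qquad p_k:=\langle\zeta^k,u^k\rangle\ge\beta D(u^k)\ge0.\tag{2.1}$$

Let $t_k=\|A^\top g^k\|^2/\|g^k\|^2$, with $t_k=1$ if $g^k=0$. Then (1.2) becomes

$$g^k=\nu w^k+Au^k,\qquad\Delta^k=-\frac{g^k}{\nu+t_k},\qquad e^{k+1}=e^k+\gamma r^k.\tag{2.2}$$

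We often omit the index $k$ and write a superscript $+$ for $k+1$.

**Lemma 2.1.** *Let $\mathcal E_k=(t_k-1)\big(\|\Delta^k\|^2-2\langle w^k,g^k\rangle/(\nu+t_k)\big)$. Then*

$$\begin{aligned}&\tfrac1\gamma\big(\|e^+\|^2-\|e\|^2\big)+\|w^+\|^2-\|w\|^2\\&\qquad+(2-\gamma)\|r\|^2+t\|\Delta\|^2+2\nu\|w^+\|^2+2p=2\langle Ar,\Delta\rangle-\mathcal E,\end{aligned}\tag{2.3}$$

$$\langle w,g\rangle=\nu\|w\|^2+p+\langle q,u\rangle.\tag{2.4}$$

*Moreover, with $\rho^j=(AA^\top-t_jI)\Delta^j$ for $j\ge0$ and $\rho^{-1}=\nu w^0+Ae^0$,*

$$Ar^k=\sum_{j=0}^k(1-\gamma)^{k-j}\big(\rho^j-\rho^{j-1}-\nu\Delta^j\big).\tag{2.5}$$

*Proof.* Since $e=u-r+A^\top\Delta$,

$$\tfrac1\gamma\big(\|e^+\|^2-\|e\|^2\big)=2\langle u,r\rangle-(2-\gamma)\|r\|^2+2\langle Ar,\Delta\rangle.\tag{2.6}$$

By (2.2), $Au=-t\Delta-\nu w^+$. Therefore

$$2\langle u,r\rangle=2\langle Au,w^+\rangle-2p=-t\big(\|w^+\|^2-\|w\|^2+\|\Delta\|^2\big)-2\nu\|w^+\|^2-2p.$$

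This gives (2.3), because $\mathcal E=(t-1)(\|w^+\|^2-\|w\|^2)$. Identity (2.4) follows from $A^\top w=\zeta+q$. Finally,

$$\rho^k=g^k+(\nu I+AA^\top)\Delta^k=\nu w^{k+1}+Ae^k+Ar^k.\tag{2.7}$$

Taking differences gives $Ar^k=(1-\gamma)Ar^{k-1}+\rho^k-\rho^{k-1}-\nu\Delta^k$, with $r^{-1}=0$. This is (2.5). ∎

Without $\mathcal E$, identity (2.3) is the usual energy identity of ADM. The term $\mathcal E$ is the effect of the varying steplength, and it has no fixed sign. To control it from arbitrary starting points, we need a bound on $w^k$ that does not rely on (2.3).

**Lemma 2.2.** *Let $\gamma\in(0,2)$, $h=\min\{\gamma/2,2-\gamma\}$ and $\varrho\in(0,1)$. Suppose that*

$$\varepsilon\le\varrho,\qquad\nu\le1-\varrho,\qquad\varrho\,(1+\gamma+2\gamma^2/h)\le(1+\varrho)/2.$$

*Then $\|w^k\|\le C_1\beta\Lambda+C_2\vartheta^kR$. Here $C_1$ depends only on $\varrho$, while $C_2$ and $\vartheta\in(0,1)$ depend only on $\varrho$ and $\gamma$.*

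*Proof.* See Appendix A. ∎

### 2.2. A criterion for arbitrary starting points

Let $\sigma\in(0,1]$ and $\theta>0$. We call a set $\mathcal K\subset\mathbb R^n$ containing $0$ *$(\sigma,\theta)$-regular* if

$$\|Au\|\ge\sigma\|u\|,\qquad|\langle Au,EAv\rangle|\le\theta\sigma\|Au\|\|Av\|\qquad\text{for all }u,v\in\mathcal K.\tag{2.8}$$

The first inequality is a restricted singular value bound. The second says that, on $A\mathcal K$, the Rayleigh quotient of $AA^\top$ differs from $1$ by at most $\theta$ times that singular value.

**Theorem 2.3.** *For each $\gamma\in(0,2)$ there are $\theta,C>0$, depending only on $\gamma$, with the following property. Suppose that $\varepsilon\le\theta$, that $\mathcal K$ is $(\sigma,\theta)$-regular, and that*

$$D(u)\ge\tau\|u\|\quad\text{for all }u\notin\mathcal K,\tag{2.9}$$

*where $\tau>0$ and $\tau\ge\varepsilon^2\Lambda/\theta$. Then, for the given $\mu\ge0$, SD-ADM converges globally and $x^k\to\tilde x$. Moreover,*

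$$\sup_k\big(\|e^k\|^2+\|w^k\|^2\big)+\sum_{k\ge0}\Gamma_k\le CR^2,\qquad\Gamma_k:=\|r^k\|^2+\|\Delta^k\|^2+\nu\|w^k\|^2+p_k.\tag{2.10}$$

*Proof.* See Appendix A. ∎

**Remark 1.** The errors $u^k$ need not stay in $\mathcal K$. Inside $\mathcal K$, condition (2.8) makes $\mathcal E_k$ small. Outside it, $p_k$ is large enough to absorb $\mathcal E_k$. Bound (2.10) gives the $O(1/k)$ mean-square residual estimate familiar from exact ADM.

### 2.3. A criterion without near-orthonormality

**Theorem 2.4.** *For $\gamma\in(0,2)$ and $\kappa\ge1$ there is $\theta>0$ with the following property. Let $f=\|\cdot\|_1$, $\mu=0$ and $\|A\|\le\kappa$, and let $\mathcal K$ be $(\sigma,\theta)$-regular.*

*(a) If $u^k\in\mathcal K$ for all large $k$, then SD-ADM converges linearly and $x^k\to\tilde x$.*

*(b) If (2.9) holds with $\tau>0$, and $R\le\theta\beta\tau$, then $u^k\in\mathcal K$ for all $k$.*

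*Proof.* Suppose that $u^0,\dots,u^K\in\mathcal K$. Since $\Delta^k=-Au^k/t_k$, condition (2.8) gives, for $0\le j,k\le K$,

$$|t_k-1|\le\theta\sigma,\qquad\sigma\|u^k\|\le t_k\|\Delta^k\|,\qquad|\langle\rho^j,\Delta^k\rangle|\le2\theta\|\Delta^j\|\|\Delta^k\|.$$

By (2.4),

$$2p+\mathcal E=\frac{2p}t+(t-1)\Big(\|\Delta\|^2-\frac2t\langle q,u\rangle\Big)\ge-\theta\|\Delta\|^2-2\theta\|q\|\|\Delta\|.$$

By (2.5) and Young's convolution inequality,

$$\sum_{k\le K}\langle Ar^k,\Delta^k\rangle\le C\theta\sum_{k\le K}\|\Delta^k\|^2+CR\Big(\sum_{k\le K}\|\Delta^k\|^2\Big)^{1/2}.\tag{2.11}$$

Summing (2.3), we obtain for small $\theta$ that

$$\|e^{K+1}\|^2+\|w^{K+1}\|^2+\sum_{k\le K}\big(\|r^k\|^2+\|\Delta^k\|^2\big)\le CR^2,\tag{2.12}$$

where $C$ depends only on $\gamma$ and $\kappa$.

For (b), note that $p\ge0$ implies $\|\zeta\|\le\|u+\zeta\|=\|e+A^\top w\|$. By (2.12), which also holds for $K=-1$, we get $\|\zeta^{K+1}\|\le CR<\beta\tau$ for small $\theta$. Then (2.1) and (2.9) force $u^{K+1}\in\mathcal K$. This proves (b) by induction.

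For (a), discard finitely many iterates. Then (2.12) and (2.8) give $r^k,\Delta^k,u^k,e^k\to0$. The map $F:(e,w)\mapsto(e,u)$ is piecewise affine, and its zeros correspond to the solution pairs with primal part $\tilde x$. By Robinson's theorem [16], the distance to $F^{-1}(0)$ is at most a constant times $\|F\|$ wherever $\|F\|$ is small. For large $K$, the distance from $(e^K,w^K)$ to $F^{-1}(0)$ is therefore at most $C'(\|r^K\|+\|\Delta^K\|)$.

The vectors $u^k,r^k,\Delta^k$ do not depend on the choice of $\tilde y$. We may thus apply (2.12) from index $K$, using the nearest solution pair. For $T_K=\sum_{k\ge K}(\|r^k\|^2+\|\Delta^k\|^2)$, this gives $T_K\le C''(T_K-T_{K+1})$. Hence the increments decay geometrically. ∎

### 2.4. A criterion for short multiplier steps

**Theorem 2.5.** *Let $f=\|\cdot\|_1$, $\mu=0$ and $\varepsilon\le\varrho$, where $\varrho\in(0,1)$. Suppose that $D(u)\ge\tau\|u\|$ on $\ker A$, with $0<\tau\le\sqrt n$. There is $c(\varrho)>0$ such that, for $0<\gamma\le c(\varrho)\tau^2/n$, SD-ADM converges globally and linearly, and $x^k\to\tilde x$.*

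*Proof.* We may assume that $\gamma\le(1-\varrho)/10$, so that Lemma 2.2 applies. The function

$$\varphi(v)=\max_u\{\langle v,u\rangle-\beta D(u)-\tfrac12\|u\|^2\}$$

is nonnegative and has the 1-Lipschitz gradient $\operatorname{prox}_{\beta D}$. Put $W=\varphi(e+A^\top w)+\frac12\|e\|^2$.

In one step, the argument of $\varphi$ changes by $\gamma r+A^\top\Delta$. Also $\langle u,A^\top\Delta\rangle=-\|A^\top\Delta\|^2$ and $\|A^\top\Delta\|^2=\|g\|^2/t\ge\|g\|^2/2$. The descent lemma and (2.6) give

$$\begin{aligned}W^+-W&\le2\gamma\langle u,r\rangle-\tfrac12\|A^\top\Delta\|^2-\gamma(1-\gamma)\|r\|^2+2\gamma\langle r,A^\top\Delta\rangle\\&\le2\gamma\langle u,r\rangle-\tfrac18\|g\|^2-\tfrac\gamma2\|r\|^2.\end{aligned}$$

Since $D$ is $2\sqrt n$-Lipschitz, projecting $u$ onto $\ker A$ shows that

$$D(u)\ge\tau\|u\|-3\sqrt{n/(1-\varrho)}\,\|Au\|.$$

With Lemma 2.2, this yields a constant $C_3=C_3(\varrho)$ such that, for large $k$,

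$$\langle u,r\rangle=\langle g,w^+\rangle-p\le\beta\big(C_3\sqrt n\,\|g\|-\tau\|u\|\big).\tag{2.13}$$

So either $\langle u,r\rangle\le0$ or $\|u\|\le C_3\sqrt n\|g\|/\tau$. If $\gamma\le\tau^2/(64C_3^2n)$, then in both cases $2\gamma\langle u,r\rangle\le\frac\gamma4\|r\|^2+\frac1{16}\|g\|^2$. Thus, eventually,

$$W^+-W\le-\tfrac1{16}\|g\|^2-\tfrac\gamma4\|r\|^2,\tag{2.14}$$

and so $g^k,r^k\to0$. Once $\|r\|\le\beta\tau/2$, inequality (2.13) gives $\tau\|u\|\le2C_3\sqrt n\|g\|$. Hence $u^k,e^k\to0$.

Near $0$ the function $D$ is positively homogeneous, so eventually $p=\beta D(u)$ and

$$W=\tfrac12(\|u\|^2+\|e\|^2)\le C'(\|g\|^2+\|r\|^2).$$

By (2.14), $W$ and both increments decay geometrically. ∎

## 3. Random sensing matrices

In this section $m\le n$ and $\delta=m/n$. A matrix is called *subgaussian* if its entries are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $L$. Unless stated otherwise, constants depend only on $\gamma$ and $L$.

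The theorems are stated for the unnormalized matrix $G$. In the proofs we rescale to

$$A=G/\sqrt{m+n-1},\qquad d=m/(m+n-1)\in[\delta/2,\delta].$$

### 3.1. Regularity of random matrices

For a set $U$ in the unit ball with $0\in U$, let $\omega(U)=\mathbb E\sup_{u\in U}\langle Z,u\rangle$ be its Gaussian width, where $Z\sim N(0,I_n)$. Let

$$\mathcal K(U)=\{0\}\cup\{u\ne0:u/\|u\|\in U\}.$$

For a random matrix, both $\varepsilon$ and the restricted singular values have order $\sqrt d$. The spectral bound alone therefore cannot give (2.8) with small $\theta$, however small $d$ is. The next lemma supplies the additional cancellation.

**Lemma 3.1.** *For each $\theta\in(0,1)$ there is $c=c(\theta,L)>0$ with the following property. If $G$ is subgaussian and $\omega(U)\le c\sqrt m$, then, with probability at least $1-c^{-1}e^{-cm}$,*

$$\varepsilon\le C_0\sqrt d,\qquad\sup_{u\in U}\|Au\|\le2\sqrt d,\qquad\mathcal K(U)\text{ is }(\sqrt d/2,\theta)\text{-regular}.$$

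*Here $C_0$ depends only on $L$.*

*Proof.* See Appendix B. ∎

Below, $\theta$ is small enough for Theorems 2.3 and 2.4, with $\kappa^2=1+C_0$.

For $0<\ell\le n$, let $U_\ell=\{u:\|u\|\le1,\ \|u\|_1\le\sqrt\ell\}$. Soft thresholding $Z$ at level $\lambda$ gives $\omega(U_\ell)\le\lambda\sqrt\ell+\sqrt n\,e^{-\lambda^2/4}$. Choosing $\lambda^2=2\log(n/\ell)$, we find that

$$\ell\le\frac{c_1m}{\log(e/\delta)}\quad\Longrightarrow\quad\omega(U_\ell)\le C\sqrt{c_1\log(e/c_1)}\,\sqrt m\qquad(0<c_1\le1).\tag{3.1}$$

### 3.2. Convergence up to the phase transition

**Theorem 3.2.** *Let $G$ be standard Gaussian, and let $\bar x$ be a fixed vector with $s\ge1$ nonzero entries. Apply SD-ADM to BP with matrix $G$ and $b=G\bar x$. Suppose that $m\ge(1+\eta)m_0$, where $\eta\in(0,1]$.*

*(a) Fix $\gamma\in(0,2)$. If $\eta\ge C\sqrt{\delta\log(e/\delta)}$, then, with probability at least $1-Ce^{-c\eta^2m}$, SD-ADM converges globally and $x^k\to\bar x$.*

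*(b) Let $\delta\le\delta_1<1$. There is $c=c(\eta,\delta_1)>0$ such that, with probability at least $1-c^{-1}e^{-cm}$, SD-ADM converges globally and linearly, with $x^k\to\bar x$, for every $0<\gamma\le c\,\delta/\log(e/\delta)$.*

*Proof.* We use Gordon's theorem [5, 10]: $\ker G$ misses a closed subset of the sphere of width $\omega<\sqrt{m-1}$ with probability at least $1-\exp(-(\sqrt{m-1}-\omega)^2/2)$.

Let $S$ be the support of $\bar x$. Put $a=1-\eta/8$ and $f_a(x)=\|x_S\|_1+a\|x_{S^c}\|_1$. For each $\lambda\ge0$, the unit vectors in the descent cone of $f_a$ at $\bar x$ form a set whose squared width is at most

$$\mathbb E\operatorname{dist}\big(Z,(\lambda/a)\,\partial f_a(\bar x)\big)^2=s(1+\lambda^2/a^2)+(n-s)\,\mathbb E(|Z_1|-\lambda)_+^2.$$

The width is therefore at most $\sqrt{m_0}/a\le(1-\eta/6)\sqrt m$. With probability at least $1-Ce^{-c\eta^2m}$, the vector $\bar x$ minimizes $f_a$ subject to $Ax=b$. Then there is $\tilde y$ with $A^\top\tilde y\in\partial f_a(\bar x)\subset\partial\|\bar x\|_1$. For the solution pair $(\bar x,\tilde y)$,

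$$D(u)\ge(\eta/8)\|u_{S^c}\|_1.$$

Let $\ell=c_1m/\log(e/\delta)$ and $U=\{u:\|u\|\le1,\ \|u_{S^c}\|_1\le\sqrt\ell\}$. Then (2.9) holds for $\mathcal K(U)$ with $\tau=\eta\sqrt\ell/8$, and $\omega(U)\le\sqrt s+\omega(U_\ell)$.

(a) Taking $C$ large makes $\delta$ as small as we wish. We first show that $s/m$ is then small. Let $\lambda$ attain the infimum that defines $m_0$. Since $s\le m_0\le m\le n/2$, we have $\mathbb E(|Z_1|-\lambda)_+^2\le2\delta$. Thus $\lambda\to\infty$ as $\delta\to0$, while $s\le m/(1+\lambda^2)$.

By (3.1), Lemma 3.1 applies to $U$ for small $c_1$, and $\varepsilon\le C_0\sqrt\delta\le\theta$. The assumption on $\eta$ gives

$$\frac{\varepsilon^2\sqrt n}\theta\le\frac{C_0^2}\theta\sqrt{\delta m}\le\frac\eta8\sqrt{\frac{c_1m}{\log(e/\delta)}}=\tau.$$

Theorem 2.3 completes the proof of (a).

(b) We have $\sqrt s\le(1-\eta/6)\sqrt m$. By (3.1), we may choose $c_1=c_1(\eta)$ so that $\omega(U)\le(1-\eta/8)\sqrt m$. Gordon's theorem gives $\ker A\cap\mathcal K(U)=\{0\}$ with the required probability. Hence $D(u)\ge\tau\|u\|$ on $\ker A$.

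The singular values of $G$ lie within $\sqrt m+v$ of $\sqrt n$ with probability at least $1-2e^{-v^2/2}$ [18]. Take $v=(1-\sqrt{\delta_1})\sqrt n/2$. After another rescaling, $\varepsilon\le\varrho(\delta_1)<1$. Theorem 2.5 now applies, with $\tau^2/n=c(\eta)\delta/\log(e/\delta)$. ∎

**Remark 2.** BP itself fails below $m_0$. The number of measurements in (a) is therefore optimal, including its leading constant, in the limit $\delta\to0$. Part (b) covers every point strictly inside the recovery region.

### 3.3. General aspect ratios and noisy data

We shall use the following observation. Let $\psi(u)=f'(\bar x;u)$. Suppose that $\psi(u)\ge-a\|u\|$ for all $u$, and that $\|Au\|\ge\sigma\|u\|$ whenever $\psi(u)\le0$. Then the convex function $\psi(u)+(a/\sigma)\|Au\|$ is minimized at $0$. By the subdifferential sum rule, there is $\bar y$ with

$$A^\top\bar y\in\partial f(\bar x),\qquad\|\bar y\|\le a/\sigma.\tag{3.2}$$

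**Theorem 3.3.** *Fix $\gamma\in(0,2)$, and apply SD-ADM with $f=\|\cdot\|_1$ and a subgaussian matrix $G$. With probability at least $1-Ce^{-cm}$, the following statements hold simultaneously for all $s$-sparse $\bar x$ with $1\le s\le cm/\log(en/m)$.*

*(a) Let $\mu=0$, $b=G\bar x$, $(x^0,y^0)=(0,0)$ and $\beta\ge C\|\bar x\|/\sqrt m$. Then SD-ADM converges linearly and $x^k\to\bar x$.*

*(b) Let $m\le cn$, $b=G\bar x+\xi$ and $\mu\ge C\|\xi\|\sqrt{\log(en/m)}$. Then SD-ADM converges globally. This includes the case $\xi=0$, $\mu=0$, in which $x^k\to\bar x$.*

*Proof.* Let $\ell=\lfloor c_1m/\log(e/\delta)\rfloor$, with $c_1$ so small that Lemma 3.1 applies to $U=U_{4\ell}$. We work on the event of that lemma and take $c$ much smaller than $c_1$. Write

$$\mathcal K=\mathcal K(U)=\{u:\|u\|_1\le2\sqrt\ell\|u\|\}.$$

If $\psi(u)\le0$, then $\|u\|_1\le2\sqrt s\|u\|$, so $u\in\mathcal K$. Thus (3.2) gives $\|\bar y\|\le2\sqrt{s/d}$. For $\mu=0$, take $(\tilde x,\tilde y)=(\bar x,\bar y)$.

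For $\mu>0$, the dual solution $\tilde y$ is the projection of $b/\mu$, in rescaled units, onto $\{y:\|A^\top y\|_\infty\le1\}$. When $\xi=0$, it maximizes $\langle A\bar x,y\rangle-\frac\mu2\|y\|^2$ over this set. Since $\bar y$ maximizes the linear part, the norm of this maximizer is at most $\|\bar y\|$. Projections are nonexpansive, so in general

$$\sqrt d\,\|\tilde y\|\le2\sqrt s+\sqrt m\,\|\xi\|/\mu\le\sqrt\ell/4.$$

Here $\xi$ and $\mu$ are in their original units, and the noise term is absent if $\mu=0$.

Let $T=\{i:|(A^\top\tilde y)_i|>1/2\}$. If $|T|\ge\ell$, a suitable vector $u\in U$ with $\ell$ entries equal to $\pm\ell^{-1/2}$ would give

$$\sqrt\ell/2<\langle\tilde y,Au\rangle\le2\sqrt d\,\|\tilde y\|\le\sqrt\ell/2.$$

Hence $|T|<\ell$. Since $\tilde x$ vanishes off $T$, every $u\notin\mathcal K$ satisfies

$$D(u)\ge\tfrac12\|u_{T^c}\|_1\ge\tfrac14\|u\|_1\ge\tau\|u\|,\qquad\tau=\sqrt\ell/2.\tag{3.3}$$

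There is $\delta_0>0$ such that $\varepsilon\le\theta$ and $\tau\ge\varepsilon^2\sqrt n/\theta$ whenever $\delta\le\delta_0$. Theorem 2.3 proves (b).

In (a) we have $R\le\|\bar x\|+2\beta\sqrt{s/d}$. If $\delta>\delta_0$, the assumptions on $s$ and $\beta$ give $R\le\theta\beta\tau$, and Theorem 2.4 applies.

If $\delta\le\delta_0$, Theorem 2.3 gives $\|w^k\|\le C'R$ and $q^k\to0$. For $u\notin\mathcal K$, the vector $2\sqrt\ell\,u/\|u\|_1$ belongs to $U$, so $\|Au\|\le\sqrt{d/\ell}\,\|u\|_1$. If $u^k\notin\mathcal K$, then (2.1), (2.4) and (3.3) imply

$$\beta/4\le C'R\sqrt{d/\ell}+\|q^k\|\le C''\big(\|\bar x\|/\sqrt m+\beta\sqrt{s/\ell}\big)+\|q^k\|.$$

For suitable $c$ and $C$, this is impossible when $k$ is large. Theorem 2.4(a) finishes the proof. ∎

For white noise of standard deviation $\varsigma$, the lower bound on $\mu$ in (b) has order $\varsigma\sqrt{m\log(en/m)}$. This does not exceed the order of the usual Lasso tuning.

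### 3.4. Other regularizers

**Theorem 3.4.** *Fix $\gamma\in(0,2)$, a convex $\Lambda$-Lipschitz function $f$, a vector $\bar x$ and $\lambda>0$. Put $M=\mathbb E\operatorname{dist}(Z,\lambda\,\partial f(\bar x))^2$. Apply SD-ADM with a subgaussian matrix $G$, $\mu=0$ and $b=G\bar x$. If*

$$CM\le m\le c\min\{n,\ n^2/(\lambda\Lambda)^2\},$$

*then, with probability at least $1-Ce^{-cm}$, SD-ADM converges globally and $x^k\to\bar x$.*

*Proof.* Replacing $(f,\beta,y,z)$ by $(\lambda f,\beta/\lambda,\lambda y,\lambda z)$, we may assume that $\lambda=1$. The set $U=\{u:\|u\|\le1,\ \psi(u)\le c_1\sqrt m\}$ has width at most $\sqrt M+c_1\sqrt m$. So Lemma 3.1 applies for small $c_1$ and large $C$.

By Jensen's inequality, $\operatorname{dist}(0,\partial f(\bar x))\le\sqrt M$, and so $\psi(u)\ge-\sqrt M\|u\|$. Thus (3.2) provides a dual solution with $\|\tilde y\|\le2\sqrt{M/d}$.

If $u\notin\mathcal K(U)$, then $\psi(u)>c_1\sqrt m\|u\|$ and $c_1\sqrt m\,u/\psi(u)\in U$. Hence

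$$D(u)\ge\psi(u)-\|\tilde y\|\|Au\|\ge\Big(1-\frac{4\sqrt M}{c_1\sqrt m}\Big)\psi(u)\ge\frac{c_1\sqrt m}2\|u\|.$$

The upper bounds on $m$ give $\varepsilon\le\theta$ and $c_1\sqrt m/2\ge\varepsilon^2\Lambda/\theta$. Apply Theorem 2.3. ∎

**Remark 3.** For the nuclear norm on $N\times N$ matrices and a target of rank $r\ge1$, take $\lambda=2\sqrt N$. Then $\Lambda=\sqrt N$ and $M=O(rN)$; compare [5]. The condition becomes $CrN\le m\le cN^2$.

## 4. Sharpness of the regularity condition

The following example satisfies every hypothesis of Theorem 2.3, except that the constant $\theta$ in (2.8) is larger.

**Proposition 4.1.** *Fix $\gamma\in(0,2)$ and $\beta>0$. For every large integer $N$ there is a BP instance with $m=2$ and a unique solution on which SD-ADM has an $N$-periodic orbit with nonconstant $x^k$. Condition (2.9) holds with $\tau=1/5$ for a $(\sigma,7/\sqrt\gamma)$-regular set, while $\varepsilon\to0$ and $\varepsilon^2\sqrt n\to0$ as $N\to\infty$.*

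*Proof.* Put $h=2\pi/N$ and $\sigma_0=h/\sqrt\gamma$. A symmetric $2\times2$ matrix $\Sigma$ and a scalar $\chi$ will be chosen from a bounded set. Define positive definite matrices $B$ and $H$ by

$$B^2=\sigma_0^2(I+h\Sigma),\qquad H=I+h\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $A=[B,\ B']$, where $B'$ consists of $j=\lceil4/\sigma_0^2\rceil$ copies of $j^{-1/2}(H-B^2)^{1/2}$. Then $AA^\top=H$. Set

$$\tilde x=(1,1,0,\dots,0)^\top,\qquad b=A\tilde x,\qquad\tilde y=B^{-1}(1,1)^\top,\qquad S=\{1,2\}.$$

Since $\|B'^\top\tilde y\|_\infty=\frac12+o(1)$ and $B$ is invertible, $\tilde x$ is the unique solution.

Near $(\tilde x,\tilde y)$ we have $\zeta_S=0$ and $u_{S^c}=0$. In the variables $\xi=Be_S$ and $v=hw$, the iteration there is

$$g=\xi+B^2v/h,\qquad v^+=v-\frac{hg}{1+h\chi\mathcal R(g)},\qquad\xi^+=\xi+h(I+h\Sigma)v^+,\tag{4.1}$$

where $\mathcal R(g)=2g_1g_2/\|g\|^2$. Write $X=\xi+iv\in\mathbb C^2$. On compact sets where $\xi\ne0$, recursion (4.1) takes the form

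$$X^+=e^{-ih}X+h^2\Phi(X)+O(h^3),\qquad\Phi(X)=-\tfrac12\overline X+\Sigma v+i\big(\chi\mathcal R(\xi)\xi-v/\gamma\big).$$

Start from $X^0=(1,3i)$. For $k\le N$, induction gives $X^k=e^{-ikh}X^0+O(h)$. The real part of $e^{-it}X^0$ is $(\cos t,3\sin t)$, which stays away from $0$. A Riemann sum gives

$$\frac{X^N-X^0}{\pi h}=\frac1\pi\int_0^{2\pi}e^{it}\Phi(e^{-it}X^0)\,dt+O(h)=\Psi(\Sigma,\chi)+O(h).$$

The mean of $\sin^2t\cos^2t/(\cos^2t+9\sin^2t)$ is $1/32$, so

$$\Psi=\Big(3\Sigma_{12}-\frac1\gamma-\frac{3\chi}8-i\Sigma_{11},\ \ 3\Sigma_{22}+i\Big(\frac{9\chi}8-\Sigma_{12}-\frac3\gamma\Big)\Big).$$

This is an invertible affine map from $\mathbb R^4$ to $\mathbb C^2$. It vanishes at

$$\Sigma_{11}=\Sigma_{22}=0,\qquad\Sigma_{12}=\frac3{4\gamma},\qquad\chi=\frac{10}{3\gamma}.$$

The remainder is continuous in $(\Sigma,\chi)$ and uniformly $O(h)$. By Brouwer's theorem, $X^N=X^0$ holds exactly for some parameters within $O(h)$ of these values.

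The remaining coordinates satisfy $e_{S^c}^+=(1-\gamma)e_{S^c}+\gamma B'^\top\Delta$. This recursion has an $N$-periodic solution because $|1-\gamma|<1$. All these recursions are positively homogeneous, so a small multiple of the orbit stays in the neighborhood where they agree with (1.2).

Finally, let $\mathcal K=\{u:\|u_{S^c}\|_1\le\|u\|/2\}$. The columns of $B'$ have norm $(\frac12+o(1))\sigma_0$, so $\|Au\|\ge\sigma\|u\|$ on $\mathcal K$ with $\sigma=\sigma_0/2$. Off $\mathcal K$, we have $D(u)\ge\|u\|/5$. The remaining claims follow from $n=O(h^{-2})$ and

$$\varepsilon=h\chi=\Big(\frac{10}{3\sqrt\gamma}+o(1)\Big)\sigma_0\le\frac{7\sigma}{\sqrt\gamma}.\qquad∎$$

**Remark 4.** At the value $\gamma=1.618$ used in [19], the example has $\varepsilon\approx2.6\,\sigma_0$, where $\sigma_0$ is approximately the norm of an active column. A large, very wide Gaussian matrix with columns of norm about $\sigma_0$ has $\varepsilon\approx2\sigma_0$. Random matrices thus depart from orthonormality on the same scale as the cycling example.

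## 5. Concluding remarks

One unsafeguarded steepest descent step can replace the linear solve of the dual ADM on random CS problems in the regimes listed in Section 1.3. For Gaussian matrices and $m/n\to0$, doing so costs asymptotically no additional measurements and places no restriction on the penalty or the starting point.

Several cases remain open. For a fixed ratio such as $m/n=0.3$ and $\gamma=1.618$, we have not proved convergence from arbitrary starting points or up to the exact phase transition. Theorem 3.2(b) needs a small $\gamma$, while Theorem 3.3(a) restricts the start and the penalty and loses a constant factor in sparsity. We also do not cover noisy problems with $\mu$ below the level in Theorem 3.3(b). Our constants are not optimized, and the linear rate in Theorem 2.4 depends on the instance.

## References

1. A. Agarwal, S. Negahban and M. J. Wainwright, *Fast global convergence of gradient methods for high-dimensional statistical recovery*, Ann. Statist., 40 (2012).
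2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014).
3. K. Bredies and H. Sun, *Preconditioned Douglas–Rachford splitting methods for convex-concave saddle-point problems*, SIAM J. Numer. Anal., 53 (2015).
4. A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011).
5. V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012).
6. L. Demanet and X. Zhang, *Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit*, Math. Comp., 85 (2016).
7. D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc., 22 (2009).
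8. J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992).
9. J. Eckstein and W. Yao, *Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM*, Math. Program., 170 (2018).
10. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988.
11. M. Hong and Z.-Q. Luo, *On the linear convergence of the alternating direction method of multipliers*, Math. Program., 162 (2017).
12. U. Jang, K. Sun, W. Yin and E. K. Ryu, *ALiA: Adaptive linearized ADMM*, arXiv:2602.15000.
13. C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, Lecture Notes in Math. 2169, Springer, 2017.
14. Y. Liu, Y. Xu and W. Yin, *Acceleration of primal-dual methods by preconditioning and simple subproblem procedures*, arXiv:1811.08937.
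15. Y. Malitsky and T. Pock, *A first-order primal-dual algorithm with linesearch*, SIAM J. Optim., 28 (2018).
16. S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Study, 14 (1981).
17. M. Tao, *A positive answer to Glowinski's open question for convex quadratic composite problems*, arXiv:2612.44127.
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
19. J. Yang and Y. Zhang, *Alternating direction algorithms for $\ell_1$-problems in compressive sensing*, SIAM J. Sci. Comput., 33 (2011); arXiv:0912.1185.

## Appendix A. Proofs of Lemma 2.2 and Theorem 2.3

*Proof of Lemma 2.2.* Put $M=\nu I+AA^\top$, $P=AA^\top M^{-1}$ and $|v|=\|M^{-1/2}v\|$. The matrix $P$ commutes with $M$ and has spectrum in $[1/2,1]$. Hence $\|I-\gamma P\|\le1-h$.

By (2.7) and the exact line search,

$$|\rho|=\min_\alpha|g-\alpha Mg|\le\|I-M/(1+\nu)\|\,|g|\le\varrho|g|.$$

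Also $|A\zeta|\le\|\zeta\|\le B:=2\beta\Lambda$.

Let $a=Ae$ and $\hat g=a+Mw=g+A\zeta$. Equation (2.7) gives $Mw^+=\rho-a+A\zeta$, and therefore

$$\begin{aligned}a^+&=(I-\gamma P)a+\gamma P\rho-\gamma(I-P)A\zeta,\\\hat g^+&=-\gamma Pa+(I+\gamma P)\rho+\big(I-\gamma(I-P)\big)A\zeta.\end{aligned}$$

Using $|\rho|\le\varrho(|\hat g|+B)$, we obtain

$$|a^+|\le(1-h)|a|+\gamma\varrho|\hat g|+2\gamma B,\qquad|\hat g^+|\le\gamma|a|+(1+\gamma)\varrho|\hat g|+4B.$$

For $N_k=\max\{|\hat g^k|,\ h|a^k|/(2\gamma\varrho)\}$, the hypothesis on $\varrho$ now gives

$$N_{k+1}\le\max\Big\{\Big(1-\frac h2\Big)N_k+\frac{hB}\varrho,\ \ \frac{1+\varrho}2N_k+4B\Big\}.$$

Let $N_*=\max\{2/\varrho,\,8/(1-\varrho)\}B$ and $\vartheta=\max\{1-h/2,\,(1+\varrho)/2\}$. By induction, $N_k\le N_*+\vartheta^kN_0$.

Finally, $2\gamma\varrho/h\le4$. For $\gamma\le4/3$ this holds because $h=\gamma/2$, and for larger $\gamma$ it follows from the hypothesis. Thus

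$$\sqrt{1-\varrho}\,\|w^k\|\le|Mw^k|=|\hat g^k-a^k|\le5N_k.$$

Since $N_0\le C(\varrho,\gamma)R$, the lemma follows. ∎

*Proof of Theorem 2.3.* Set $\varrho=1/(2(1+\gamma+2\gamma^2/h))$ and require $\theta\le\varrho$. All constants below depend only on $\gamma$.

**Step 1: the steplength term.** We claim that

$$|\mathcal E_k|\le C\sqrt\theta\,\big(\Gamma_k+\vartheta^{2k}R^2\big).\tag{A.1}$$

Let $\alpha=1/(\nu+t)\le2$, so that $\|\Delta\|=\alpha\|g\|$. We can bound $|\langle w,g\rangle|$ either by (2.4) or by the Cauchy–Schwarz inequality. Since $|t-1|\le\varepsilon$, this gives

$$|\mathcal E|\le\varepsilon\|\Delta\|^2+4\varepsilon\big(\nu\|w\|^2+p\big)+2X,\qquad X=\alpha|t-1|\min\{\|q\|\|u\|,\ \|w\|\|g\|\}.$$

It remains to estimate $X$. In all cases,

$$\begin{aligned}X&\le2\varepsilon(\|q\|+\|\Delta\|)\min\{\|u\|,\|w\|\}\\&\le\sqrt\theta\,(\|q\|+\|\Delta\|)^2+\frac{\varepsilon^2}{\sqrt\theta}\min\{\|u\|,\|w\|\}^2.\end{aligned}\tag{A.2}$$

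The first term is at most $C\sqrt\theta\,\Gamma_k$. We distinguish three cases.

*Case 1: $\nu\ge\varepsilon^2/\theta$.* The last term of (A.2) is at most $\sqrt\theta\,\nu\|w\|^2$.

*Case 2: $\nu<\varepsilon^2/\theta$ and $u\notin\mathcal K$.* Here $\nu\le\theta\le1-\varrho$, so Lemma 2.2 gives

$$\min\{\|u\|,\|w\|\}^2\le2C_1\beta\Lambda\|u\|+2C_2^2\vartheta^{2k}R^2.$$

By (2.1) and (2.9), $\varepsilon^2\beta\Lambda\|u\|\le\theta\beta\tau\|u\|\le\theta p$. Substitution into (A.2) gives (A.1).

*Case 3: $u\in\mathcal K$.* If $\|g\|\le2\nu\|w\|$, then $X\le4\varepsilon\nu\|w\|^2$. Otherwise $\sigma\|u\|\le\|Au\|\le\frac32\|g\|$. From

$$(t-1)\|g\|^2=\langle Au,EAu\rangle+\nu\langle w,E(g+Au)\rangle$$

and (2.8), we get $|t-1|\le3\theta\sigma+3\varepsilon\nu\|w\|/\|g\|$. We pair the first summand with $\|q\|\|u\|$ and the second with $\|w\|\|g\|$. This yields

$$X\le5\theta\|q\|\|\Delta\|+6\varepsilon\nu\|w\|^2,$$

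and (A.1) is proved.

**Step 2: summation.** Let $v^k=\sum_{j\le k}(1-\gamma)^{k-j}\Delta^j$ and $v^{-1}=0$. Because $|1-\gamma|<1$,

$$\sum_{k\le K}\langle v^k,\Delta^k\rangle=\sum_{k\le K}\big(\|v^k\|^2-(1-\gamma)\langle v^k,v^{k-1}\rangle\big)\ge0.$$

The term $-\nu v^k$ in (2.5) therefore contributes a nonpositive amount to $\sum_{k\le K}\langle Ar^k,\Delta^k\rangle$. For the other terms, we use $\|\rho^j\|\le2\varepsilon\|\Delta^j\|$ and $\|\rho^{-1}\|\le2R$. Young's convolution inequality shows that (2.11) holds here as well.

Summing (2.3) and using (A.1) and $\nu\|w^0\|^2\le R^2$, we obtain

$$\tfrac1\gamma\|e^{K+1}\|^2+\|w^{K+1}\|^2+(c-C\sqrt\theta)\sum_{k\le K}\Gamma_k\le CR^2+CR\Big(\sum_{k\le K}\Gamma_k\Big)^{1/2}.$$

For small $\theta$, this proves (2.10).

**Step 3: convergence.** By (2.10), the quantities $q^k$, $p_k$ and $Au^k=-t_k\Delta^k-\nu w^{k+1}$ all tend to $0$. Conditions (2.8) and (2.9) give

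$$\|u^k\|\le\max\{\|Au^k\|/\sigma,\ p_k/(\beta\tau)\}\to0.$$

Hence $e^k=u^k-q^k\to0$. If $\nu>0$, then $w^k\to0$ as well.

Let $\nu=0$, and let $w'$ be a cluster point of the bounded sequence $\{w^k\}$. Passing to the limit in $A^\top w^k-q^k\in\beta\,\partial D(u^k)$ gives $A^\top w'\in\beta\,\partial D(0)$. So $(\tilde x,\tilde y+w'/\beta)$ is a solution pair.

Monotonicity of $\partial D$ gives $\langle w',g^k\rangle\le p_k$, and thus $\langle w',\Delta^k\rangle\ge-2p_k$. Since $\sum_kp_k<\infty$, the bounded sequence $\langle w',w^k\rangle$ converges. Any two cluster points therefore satisfy $\|w'\|^2=\langle w',w''\rangle=\|w''\|^2$, so they coincide. ∎

## Appendix B. Proof of Lemma 3.1

Constants in this proof depend only on $L$. Besides Bernstein's inequality for subexponential variables, we use three standard results.

- **Covariance bound** [18, Theorem 4.6.1]. With probability at least $1-2e^{-m}$, we have $\|GG^\top-nI\|\le C\sqrt{mn}$.
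- **Matrix deviation inequality** [13]. For a bounded set $T\ni0$, with probability at least $1-2e^{-v^2}$,
$$\sup_{u\in T}\big|\|Gu\|-\sqrt m\|u\|\big|\le C\Big(\omega(T)+v\sup_{u\in T}\|u\|\Big).$$
- **Sudakov's inequality** [18]. A bounded set $T$ contains a $\vartheta$-net with at most $\exp(C\omega(T)^2/\vartheta^2)$ points.

Let $V=\{(u\pm v)/2:u,v\in U\}$. This set contains $U$, lies in the unit ball, and has $\omega(V)\le2\omega(U)$. Fix a small $\vartheta>0$ and assume that $\omega(V)\le\vartheta\sqrt m$. Let $a_i$ be the rows of $G$.

Outside an event of probability $Cme^{-c_2\vartheta^2m}$, the covariance bound holds, and

$$\max_i\big|\|a_i\|^2-n\big|\le\vartheta\sqrt{mn},\qquad\sup_{v\in V-V}\big|\|Gv\|-\sqrt m\|v\|\big|\le C\vartheta\sqrt m.\tag{B.1}$$

Call this good event $\Omega$. On $\Omega$, the matrix $F=GG^\top-(m+n-1)I$ has norm at most $C\sqrt{mn}$, so $\varepsilon\le C_0\sqrt d$. For small $\vartheta$, we also have $\|Au\|\le2\sqrt d$ on $V$, and $\|Au\|\ge\sqrt d/2$ for unit vectors $u\in U$.

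It remains to bound $Q(u)=\langle Gu,FGu\rangle$ on $V$. Fix $u\in V$ and put $\xi_i=\langle a_i,u\rangle$. Then

$$Q(u)=\sum_i\xi_i^2(\|a_i\|^2-n)+\sum_{i\ne j}\big(\xi_i\xi_j\langle a_i,a_j\rangle-\xi_i^2\big).$$

On $\Omega$, the first sum is at most $4\vartheta m\sqrt{mn}$ in absolute value. The second sum is four times the average, over all subsets $J\subset\{1,\dots,m\}$, of

$$Y_J=\sum_{j\notin J}\big(\langle a_j,u\rangle\langle a_j,v_J\rangle-\langle u,v_J\rangle\big),\qquad v_J=\sum_{i\in J}\xi_ia_i.$$

Given the rows indexed by $J$, the summands of $Y_J$ are independent and centered, with subexponential norm at most $C\|v_J\|$. Bernstein's inequality gives

$$\mathbb P\big(|Y_J|>\vartheta m\|v_J\|\big)\le2e^{-c_2\vartheta^2m}.$$

By Markov's inequality, outside an event of probability $2\vartheta^{-1}e^{-c_2\vartheta^2m}$, the bound $|Y_J|\le\vartheta m\|v_J\|$ fails for at most a fraction $\vartheta$ of the subsets $J$.

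On $\Omega$, every subset satisfies

$$\|v_J\|\le\|G\|\|\xi\|\le C\sqrt{mn},\qquad|Y_J|\le(\|F\|+m)\|\xi\|^2\le Cm\sqrt{mn}.$$

Averaging over the good and the exceptional subsets, we obtain

$$|Q(u)|\le C\vartheta m\sqrt{mn}.\tag{B.2}$$

If $c$ is small in terms of $\vartheta$, Sudakov's inequality gives a $\vartheta$-net of $V$ with at most $e^{c_2\vartheta^2m/2}$ points. By a union bound, (B.2) holds throughout this net on $\Omega$, outside an event of probability $2\vartheta^{-1}e^{-c_2\vartheta^2m/2}$. For $u,u'\in V$ with $\|u-u'\|\le\vartheta$, (B.1) gives

$$|Q(u)-Q(u')|\le\|F\|\,\|G(u-u')\|\,(\|Gu\|+\|Gu'\|)\le C\vartheta m\sqrt{mn}.$$

So (B.2) holds on all of $V$, with a larger $C$.

For unit vectors $u,v\in U$, polarization now yields

$$|\langle Au,EAv\rangle|=\frac{\big|Q\big(\tfrac{u+v}2\big)-Q\big(\tfrac{u-v}2\big)\big|}{(m+n-1)^2}\le C\vartheta d^{3/2}\le8C\vartheta\,\frac{\sqrt d}2\,\|Au\|\|Av\|.$$

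Choose $\vartheta\le\theta/(8C)$. By homogeneity, $\mathcal K(U)$ is $(\sqrt d/2,\theta)$-regular. After decreasing $c$, the total failure probability is at most $c^{-1}e^{-cm}$. ∎
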